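\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the identifiability of clinical uncertainties from one dose-response curve in Fokker-Planck models of tumour growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the average response of a cohort to a therapy determines how the growth law of the tumour varies between patients. We consider a Fokker-Planck model of Gompertz and von Bertalanffy growth, controlled through a quadratic cost with selective function $S(x)=1$ or $S(x)=\sqrt x$ and a fixed target size. We prove that the cohort's mean equilibrium size, as a function of the penalisation of the control alone, determines the joint law of growth rate, growth exponent and carrying capacity, together with the intensity of the fluctuations. The intensity is assumed positive and common to all patients. The law is assumed compactly supported, with exponent in $(-1,0]$ and no mass at the exponents $-2/3$, $-3/4$, $-5/6$; no parametric form or independence is required. The proof uses the complex singularities of the divergent expansion of the mean for strong therapies. We also show that uniqueness fails without fluctuations, and that it fails for finitely many therapies even if the whole equilibrium size distribution is observed.
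\end{abstract}

\tableofcontents

\section{Introduction}

Tumours of the same type may progress very differently in different patients. The classical laws of Gompertz and von Bertalanffy, and the variant proposed in \cite{West}, summarise an individual history in at most three numbers: a growth rate $\mu$, a growth exponent $\delta$ and a carrying capacity $x_L$. A cohort is then described by the probability law $\rho$ of $\z=(\mu,\delta,x_L)$, on which every prediction at the level of the population depends.

A kinetic theory of these growth laws, including random fluctuations of intensity $\sigma$ and feedback therapies, was developed in \cite{PTZ}. Medaglia et al.\ \cite{Med} made the parameters uncertain and took the mean size in the cohort as their quantity of interest. They showed that the variance of the mean size between patients vanishes with the penalisation $\kappa$ of the control, an effect also found for traffic in \cite{TZ}. The law $\rho$ was calibrated by fitting individual curves. This requires repeated scans of a freely growing glioblastoma, and 13 patients were retained out of 263 with a brain tumour. The parameters were then treated as independent.

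Treated patients are far more numerous, so it is natural to ask whether $\rho$ can be recovered from them. We study this question for the \emph{dose-response curve} $\cM_{\sigma,\rho}(\kappa)$, that is, the equilibrium size averaged over both fluctuations and patients, when the target is fixed and only the strength $1/\kappa$ of the therapy varies. A negative answer might be expected. The datum is a function of one variable, the unknown is a measure in three dimensions, and the therapy is designed to suppress the differences between patients.

The question belongs to the identifiability theory of mixtures \cite{Teicher}. Standard positive results for several random parameters use as many continuously varying inputs as there are parameters \cite{Fox}, or the whole distribution of the output in infinitely many experiments \cite{CFR,Zeng}. Distributions of growth laws have been estimated from evolving size distributions \cite{BF} and from individual trajectories \cite{LDB}. The recent works closest to our problem are \cite{NN}, on location-scale Gaussian mixtures, and \cite{LBRH}, on differential equations in the parameters as obstructions to identifiability. Indeed, in logarithmic size an untreated Gompertz cohort at equilibrium is such a Gaussian mixture, and it does not determine $\rho$. We know of no earlier uniqueness result for the treated model, even for Gompertz growth.

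Our main result, Theorem \ref{th:main}, is that for both quadratic-cost protocols of \cite{Med}
\[
\cM_{\sigma_1,\rho_1}=\cM_{\sigma_2,\rho_2}\quad\Longrightarrow\quad \sigma_1=\sigma_2,\qquad \rho_1=\rho_2 .
\]
Here $\sigma_1,\sigma_2>0$, and the laws are compactly supported in $\{\mu>0,\ -1<\delta\le0,\ x_L>0\}$ and give no mass to the exponents $-2/3$, $-3/4$, $-5/6$. This covers both calibrations of \cite{Med}, as well as correlated, discrete and mixed Gompertz-von Bertalanffy cohorts. It is enough that the curves agree to all orders as $\kappa\to0^+$, which is the regime where the uncertainty is damped. On the other hand, finitely many therapies do not suffice, and uniqueness fails for the deterministic von Bertalanffy model with a rational exponent.

Mathematically, the mean size of one patient is a quotient of two Laplace integrals, whose phase has complex critical points at $2\pi i\Z$. Such points govern the divergence of asymptotic expansions, as shown in \cite{BH} in general and in \cite{Boyd,Sau3} for this phase, which is that of the Gamma function. Their positions do not depend on the patient. Hence \'Ecalle's alien derivations \cite{Ec}, which extract their contributions, commute with averaging over the cohort. Since we differentiate a quotient, iteration generates products of these contributions, and one linear condition on $\rho$ yields enough conditions to determine it.

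The paper is structured as follows. In Section \ref{sect:model} we recall the model and define the dose-response curve. In Section \ref{sect:strong} we study its expansion for strong therapies. Section \ref{sect:id} contains the uniqueness theorem and its consequence for calibration, and in Section \ref{sect:neg} we construct cohorts that cannot be distinguished when the hypotheses are changed.

\section{Kinetic modelling of a treated cohort}\label{sect:model}

\subsection{Growth laws and equilibria}

Let $x>0$ be the volume of a tumour and let
\[
\z=(\mu,\delta,x_L)\in\cP:=(0,\infty)\times(-1,0]\times(0,\infty).
\]
The growth rate per unit volume is
\[
\Phi(x,\z)=\frac{\mu}{2\delta}\left(1-\left(\frac{x}{x_L}\right)^{\delta}\right).
\]
The case $\delta<0$ gives von Bertalanffy growth. For $\delta=0$ we take the limit $\Phi=\frac\mu2\log(x_L/x)$, which gives Gompertz growth. The calibrations in \cite{Med} have $\delta=0$ or $\delta\in[-0.31,-0.2]$.

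In the quasi-invariant limit of the kinetic model with quadratic control cost \cite{Med,PTZ}, the size distribution solves
\begin{equation}\label{eq:FP}
\partial_tf=\partial_x\left[-\Phi(x,\z)xf+\frac{\sigma^2}{2}\partial_x(x^2f)+\frac1\kappa S^2(x)(x-x_d)f\right]
\end{equation}
with no-flux boundary conditions. Here $x_d>0$ is the target size, $\kappa>0$ is the penalisation and $S$ is the selective function. For $\sigma>0$ the equilibrium probability density is
\begin{equation}\label{eq:equil}
f^\infty(\z,x)=\frac{C}{x^2}\exp\left\{\frac{2}{\sigma^2}\int_{x_d}^x\left(\frac{\Phi(\xi,\z)}{\xi}-\frac{S^2(\xi)(\xi-x_d)}{\kappa\,\xi^2}\right)d\xi\right\},
\end{equation}
where $C$ normalises the mass. Until Section \ref{sect:neg}, the target is fixed and known, and so is the choice between $S(x)=1$ and $S(x)=\sqrt x$.

We call a finite signed measure on $\cP$ \emph{admissible} if it has compact support and its total variation gives no mass to the set
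\begin{equation}\label{eq:three}
\left\{\z\in\cP:\ \delta\in\{-\tfrac23,-\tfrac34,-\tfrac56\}\right\}.
\end{equation}
The second condition is automatic if the measure has a density, or if $\delta>-2/3$ on its support. A \emph{cohort} is a pair $(\sigma,\rho)$, where $\sigma>0$ and $\rho$ is an admissible probability measure.

\subsection{The dose-response curve}

The quantity that we observe is
\[
\cM_{\sigma,\rho}(\kappa)=\int_{\cP}m^\infty(\z,\kappa)\,d\rho(\z),\qquad m^\infty(\z,\kappa)=\int_0^\infty xf^\infty(\z,x)\,dx .
\]
To treat both protocols at once, let $\varepsilon=1$ if $S(x)=\sqrt x$ and $\varepsilon=-1$ if $S(x)=1$, and put
\[
x=x_de^{\varepsilon y},\qquad s=\frac{2S^2(x_d)}{\sigma^2\kappa},\qquad V(y)=e^y-1-y .
\]
By \eqref{eq:equil}, the density of $y$ is proportional to $L_\z(y)e^{-sV(y)}$, where $L_\z(0)=1$ and $(\log L_\z)'=\varepsilon(2\Phi/\sigma^2-1)$. Explicitly,
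\begin{equation}\label{eq:L}
L_\z(y)=e^{ay}G(y),\qquad G=e^W,\qquad W(y)=W_{b,\theta}(y)=-b\,\frac{e^{\theta y}-1-\theta y}{\theta^2},
\end{equation}
with $W_{b,0}=-by^2/2$ and
\[
a=\varepsilon\left(\frac{2\Phi(x_d,\z)}{\sigma^2}-1\right),\qquad b=\frac{\mu}{\sigma^2}\left(\frac{x_d}{x_L}\right)^\delta>0,\qquad\theta=\varepsilon\delta .
\]
For fixed $\sigma$, the map $\z\mapsto(a,b,\theta)$ is continuous and injective. Indeed, $\theta$ gives $\delta$, the identity $1+\varepsilon a=b\,((x_L/x_d)^\delta-1)/\delta$ or its limit at $\delta=0$ gives $x_L$, and then $b$ gives $\mu$. The mean size is
\begin{equation}\label{eq:quot}
m^\infty(\z,\kappa)=x_d\,\frac{\int_\R e^{\varepsilon y}L_\z(y)e^{-sV(y)}dy}{\int_\R L_\z(y)e^{-sV(y)}dy}.
\end{equation}

The function $\Phi$ decreases in $x$, tends to $+\infty$ as $x\to0^+$ and is negative for $x>x_L$. Hence $L_\z$ and $e^{\varepsilon y}L_\z$ decay exponentially as $y\to\pm\infty$, uniformly on compact subsets of $\cP$. Both integrals in \eqref{eq:quot} are therefore holomorphic in $\operatorname{Re}s>0$ and jointly continuous in $(\z,s)$. By compactness, the denominator has no zeros in a complex neighbourhood of $(0,\infty)$ that is independent of $\z\in\supp\rho$. It follows that $\cM_{\sigma,\rho}$ is real analytic on $(0,\infty)$.

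\section{Observable effects of strong therapies}\label{sect:strong}

\subsection{Expansion for small penalisation}

Let $h=1/s$. The only zero of $V$ in $|y|\le1$ is the double zero at the origin. For an entire function $L$ and small $|\zeta|$ we may thus define a holomorphic function and a formal series by
\begin{equation}\label{eq:contour}
I_L(\zeta)=\frac1{2\pi i}\oint_{|y|=1}\frac{L(y)\,dy}{\sqrt{2(V(y)-\zeta)}},\qquad \cZ[L]=\sum_{n\ge0}I_L^{(n)}(0)\,h^n .
\end{equation}
The root is fixed by $\sqrt{2V(y)}=y+O(y^2)$ and by continuity in $\zeta$. By the residue theorem, $I_L^{(n)}(0)=(q_n(\partial_y)L)(0)$ for polynomials $q_n$ independent of $L$.

For small $\zeta>0$ we can collapse the contour onto the real axis, which gives
\[
I_L(\zeta)=\frac1\pi\int_{\{y\in\R:\,V(y)<\zeta\}}\frac{L(y)\,dy}{\sqrt{2(\zeta-V(y))}}.
\]
Suppose that $Le^{-s_0V}$ is integrable on $\R$ for some $s_0>0$. The right-hand side is defined for all $\zeta>0$, and by Fubini's theorem its Laplace transform is $(2\pi s)^{-1/2}\int_\R Le^{-sV}dy$ for $s\ge s_0$. Watson's lemma then gives
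\begin{equation}\label{eq:watson}
\sqrt{\frac{s}{2\pi}}\int_\R L(y)e^{-sV(y)}dy\sim\cZ[L],\qquad s\to+\infty .
\end{equation}
The expansion is uniform over families with bounded $\|Le^{-s_0V}\|_{L^1(\R)}$ and $\max_{|y|=1}|L|$.

For $L=e^{cy}$ with $c\in\R$, the left-hand side of \eqref{eq:watson} is $(2\pi)^{-1/2}e^ss^{1/2-s-c}\,\Gamma(s+c)$. Stirling's series yields
\begin{equation}\label{eq:stirling}
\cZ[e^{cy}]=\sum_{n\ge0}q_n(c)h^n=\exp\Theta_c,\qquad\Theta_c=\sum_{n\ge2}\frac{(-1)^nB_n(c)}{n(n-1)}\,h^{n-1},
\end{equation}
where $B_n$ are the Bernoulli polynomials. In particular,
\begin{equation}\label{eq:q1}
q_0=1,\qquad q_1(c)=\frac12\left(c^2-c+\frac16\right),\qquad q_1(c+\varepsilon)-q_1(c)=\varepsilon c+\frac{1-\varepsilon}2 .
\end{equation}
Thus $m^\infty/x_d=1+h(\varepsilon a+\frac{1-\varepsilon}2)+O(h^2)$, and the variance of $m^\infty$ over a cohort is $O(\kappa^2)$. This is the damping effect of \cite{Med}.

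We will also need to separate the dependence on $a$. For every entire function $H$ we have
\begin{equation}\label{eq:shift}
\cZ[e^{ay}H]=C_a\sum_{n\ge0}\left(\frac h{1+t}\right)^n\big(q_n(\partial_y)H\big)\big(\log(1+t)\big),\qquad t=ah,
\end{equation}
where $C_a=1+O(h)$ is the Taylor series of $e^{-a}(1+ah)^{1/h+a-1/2}$. For $H=e^{cy}$ this follows by expanding $\Gamma(s+a+c)$ once in $s$ and once in $s+a$. Each coefficient on either side has the form $(q(\partial_y)H)(0)$ with $q$ a polynomial, so the general case follows.

\subsection{Resurgent series}

We recall the facts from resurgence theory that we use. Let $\Omega=2\pi i\Z$. The Borel transform of a formal series $F=\sum_{n\ge0}F_nh^n$ is
\[
\widehat F(\zeta)=\sum_{n\ge1}F_n\frac{\zeta^{n-1}}{(n-1)!}.
\]
The series $F$ is \emph{resurgent} if $\widehat F$ converges near $0$ and continues analytically along every path in $\C\setminus\Omega$ starting near $0$. Then $\widehat F$ is holomorphic on the Riemann surface $\Sigma$ of homotopy classes of paths that leave $0$ and afterwards avoid $\Omega$, with the origin included. The seminorms $\|F\|_K=|F_0|+\max_K|\widehat F|$, for compact $K\subset\Sigma$, make the resurgent series a Fr\'echet space, on which each coefficient $F_n$ is continuous.

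A resurgent series is \emph{simple} if every branch of $\widehat F$ near every $\omega\in\Omega$ has the form
\begin{equation}\label{eq:simple}
\widehat F(\omega+\xi)=\frac{A_0}{2\pi i\,\xi}+\widehat A(\xi)\frac{\log\xi}{2\pi i}+R(\xi),
\end{equation}
with $\widehat A$ and $R$ holomorphic near $0$. We denote by $A$ the series with constant term $A_0$ and Borel transform $\widehat A$, and by $\cR$ the space of simple resurgent series. For $\omega\in\Omega\setminus\{0\}$, the \emph{alien derivative} $\Delta_\omega F$ is a weighted mean of the series $A$ over the paths that follow the segment from $0$ to $\omega$ and go round the intermediate points of $\Omega$. A path passing $j$ of these points on the right and $l$ on the left has weight $j!\,l!/(j+l+1)!$, and the weights sum to one. We use the following two results.
\begin{itemize}
\item[$i)$] The space $\cR$ is an algebra, and each $\Delta_\omega:\cR\to\cR$ is a derivation; see \cite{Ec} and \cite[Sections 27--30]{Sau1}.
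\item[$ii)$] For each compact $K\subset\Sigma$ there are a compact $K'\subset\Sigma$ and $C>0$ such that
\begin{equation}\label{eq:sauzin}
\|F^{(1)}\cdots F^{(n)}\|_K\le\frac{C^n}{r!}\,\|F^{(1)}\|_{K'}\cdots\|F^{(n)}\|_{K'}
\end{equation}
for any $n$ resurgent series, $r$ of which have no constant term; see \cite[Theorem 2]{Sau2}.
\end{itemize}
Averaging over patients requires the following consequence.

\begin{lemma}\label{lem:top}
The algebra $\cR$ is closed in the space of resurgent series, and each $\Delta_\omega$ is continuous on $\cR$. If $F\in\cR$, then $e^F\in\cR$ and $\Delta_\omega e^F=e^F\Delta_\omega F$. The map $F\mapsto1/F$ is continuous from $\{F\in\cR:F_0\ne0\}$ to $\cR$.
\end{lemma}

\begin{proof}
Take a convergent sequence of elements of $\cR$ and fix a branch in \eqref{eq:simple}. The function $\widehat A$ is the difference of two consecutive branches of $\widehat F(\omega+\xi)$. Along the sequence it therefore converges locally uniformly on $\Sigma$ away from the origin, and also near the origin by the maximum principle. Hence the single-valued functions $A_0/(2\pi i\xi)+R(\xi)$ converge locally uniformly on $0<|\xi|<2\pi$, and $A_0$ and $R$ converge by Cauchy's formula. This proves the first sentence. By \eqref{eq:sauzin}, multiplication is continuous, and the exponential and geometric series converge uniformly on bounded sets of series without constant term. The remaining assertions follow.
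\end{proof}

\subsection{Main properties}

For $k\in\Z\setminus\{0\}$ we introduce the derivation $D_k=-k\,\Delta_{-2\pi ik}$, and we let $(TL)(y)=L(y+2\pi i)$. The next lemma says that $D_k$ moves the expansion from the real critical point of $V$ to the complex one at $2\pi ik$. For the Gamma function itself this relation is classical, and the contour formula \eqref{eq:contour} and the deformation argument appear in \cite{Sau3}. We need them for all entire amplitudes, with continuous dependence.

\begin{lemma}\label{lem:saddle}
The map $L\mapsto\cZ[L]$ is continuous from the entire functions, with locally uniform convergence, to $\cR$. Moreover,
\begin{equation}\label{eq:bridge}
D_k\cZ[L]=\cZ[T^kL],\qquad k\in\Z\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
The Borel transform of $\cZ[L]$ is $I_L'$. Let $\zeta(\tau)$, $0\le\tau\le1$, be a smooth path in $\C\setminus\Omega$ starting near $0$, and let $2r$ be its distance from $\Omega$. Choose a smooth function $\chi$ on $\C$, supported in the disc of radius $r$, with $\chi(0)=1$. Consider the flow of
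\[
\dot y=\dot\zeta(\tau)\,\frac{\chi\big(V(y)-\zeta(\tau)\big)}{V'(y)} .
\]
If $V'(y)=e^y-1$ is small, then $y$ is close to $\Omega$, and so is $V(y)$. Hence $|V'|$ is bounded below where the numerator is nonzero, so the field is smooth and bounded and the flow exists on $[0,1]$. The quantity $w=V(y)-\zeta(\tau)$ solves $\dot w=\dot\zeta\,(\chi(w)-1)$, and so it never vanishes unless it does initially.

We transport the unit circle by this flow, and the square root on it by continuity. By Cauchy's theorem, the integrals over the transported contours continue $I_L$ along the path. Near the endpoint they are bounded by a constant times the maximum of $|L|$ on a compact set, both independent of $L$. Thus $\cZ[L]$ is resurgent and depends continuously on $L$.

Next, the generating function of the Bernoulli polynomials gives
\[
\widehat\Theta_c(\zeta)=\frac1{\zeta^2}\left(\frac{\zeta e^{-c\zeta}}{1-e^{-\zeta}}-1+\Big(c-\frac12\Big)\zeta\right).
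\]
This function is meromorphic, with a simple pole of residue $e^{-c\omega}/\omega$ at each $\omega\in\Omega\setminus\{0\}$. Therefore $\Theta_c\in\cR$ and $D_k\Theta_c=e^{2\pi ikc}$. By \eqref{eq:stirling} and Lemma \ref{lem:top}, $\cZ[e^{cy}]$ belongs to $\cR$ and satisfies \eqref{eq:bridge}. The exponentials $e^{cy}$, $c\in\R$, span a dense subspace of the entire functions, since their derivatives in $c$ at $0$ are the monomials. We conclude by Lemma \ref{lem:top}.
\end{proof}

\section{Identification of the clinical uncertainties}\label{sect:id}

\subsection{The conditions generated by the mean size}

Fix $\sigma>0$. For $k\in\Z$ define
\[
Z_k=\cZ[T^kL_\z],\qquad N_k=\cZ[e^{\varepsilon y}T^kL_\z],\qquad r_k=\frac{Z_k}{Z_0},\qquad M=\frac{N_0}{Z_0}.
\]
The constant term of $Z_k$ is $L_\z(2\pi ik)\ne0$. By Lemmas \ref{lem:top} and \ref{lem:saddle}, all these series are continuous functions of $\z$ with values in the Fr\'echet space $\cR$. For an admissible measure $\rho$ the integral $M_\rho=\int M\,d\rho$ thus exists in $\cR$, and integration commutes with the $D_k$ and with taking coefficients. By \eqref{eq:quot} and \eqref{eq:watson}, every cohort satisfies
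\begin{equation}\label{eq:asym}
\cM_{\sigma,\rho}(\kappa)\sim x_dM_\rho,\qquad\kappa\to0^+ .
\end{equation}

Since $T$ fixes $e^{\varepsilon y}$, Lemma \ref{lem:saddle} gives $D_kZ_j=Z_{j+k}$ and $D_kN_j=N_{j+k}$. We may therefore compute in the algebra generated by $Z_j$, $N_j$ and $Z_0^{-1}$, treating $Z_j$ and $N_j$ as indeterminates, and substitute the series afterwards. On this algebra the $D_k$ commute with each other. They also commute with the auxiliary derivation $J$ defined by $JZ_j=N_j$ and $JN_j=0$.

A \emph{monomial} is a finite product $P=\prod_{k\ne0}r_k^{\alpha_k}$ with integers $\alpha_k\ge0$. Its degree is $\sum\alpha_k$ and its \emph{weight} is $\sum k\alpha_k$. The Leibniz rule gives
\begin{equation}\label{eq:JP}
JP=P\sum_{k\ne0}\alpha_k\left(\frac{N_k}{Z_k}-\frac{N_0}{Z_0}\right).
\end{equation}

\begin{lemma}\label{lem:words}
If $P$ is a monomial of weight $j$, then $JP$ is a linear combination, with constant coefficients, of series $D_{k_1}\cdots D_{k_n}M$ with $n\ge1$ and $k_1+\dots+k_n=j$.
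\end{lemma}

\begin{proof}
We argue by induction on the degree. We have $J1=0$ and
\[
Jr_k=\frac{N_kZ_0-N_0Z_k}{Z_0^2}=D_kM .
\]
Let $P$ have degree $d\ge1$. Since $D_kr_l=r_{l+k}-r_kr_l$ and $r_0=1$, we get $D_kP=\widetilde P-d\,r_kP$, where $\widetilde P$ is a sum of monomials of degree at most $d$ with the same weight as $r_kP$. Applying $J$ gives $d\,J(r_kP)=J\widetilde P-D_kJP$, which completes the induction.
\end{proof}

We now compute the leading dependence of $JP$ on $a$. On $Q=(0,\infty)\times(-1,1)$, with coordinates $(b,\theta)$, we introduce the smooth functions and the differential operator
\[
G_k=G(2\pi ik),\qquad g_P=\prod_{k\ne0}G_k^{\alpha_k},\qquad Y=\theta b\,\partial_b-2\pi i\,b .
\]
We also let $p_n(X)=X\binom{X+\varepsilon-1}{n}$, a polynomial of degree $n+1$ with integer roots.

\begin{lemma}\label{lem:coef}
If $P$ has weight one and $n\ge0$, the coefficient of $h^{n+1}$ in $JP$ is
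\[
e^{2\pi ia}\Big(\varepsilon\,a^n\,p_n(Y)g_P+\sum_{0\le j<n}a^j\gamma_{P,n,j}\Big),
\]
where the $\gamma_{P,n,j}$ are continuous functions of $(b,\theta)$ alone.
\end{lemma}

\begin{proof}
We have $T^kL_\z=e^{2\pi ika}e^{ay}T^kG$. Apply \eqref{eq:shift} to $H=T^kG$ and to $H=e^{\varepsilon y}T^kG$, and write $\lambda=\log(1+t)$. The factor $C_a$ cancels in all quotients, and \eqref{eq:q1} gives
\begin{align*}
r_k&=e^{2\pi ika}\left(\frac{G(\lambda+2\pi ik)}{G(\lambda)}+O(h)\right),\\
\frac{N_k}{Z_k}&=(1+t)^\varepsilon\left(1+\frac h{1+t}\Big(\varepsilon W'(\lambda+2\pi ik)+\frac{1-\varepsilon}2\Big)+O(h^2)\right).
\end{align*}
Here $O(h^j)$ denotes $h^j$ times a formal power series in the two variables $(h,t)$, whose coefficients are continuous in $(b,\theta)$ and independent of $a$. By \eqref{eq:JP},
\begin{equation}\label{eq:JP2}
JP=\varepsilon he^{2\pi ia}\Big((1+t)^{\varepsilon-1}\Pi'(\lambda)+O(h)\Big),\qquad\Pi(\lambda)=\prod_{k\ne0}\left(\frac{G(\lambda+2\pi ik)}{G(\lambda)}\right)^{\alpha_k}.
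\end{equation}
From \eqref{eq:L} we have $W(\lambda+y)-W(\lambda)=W'(\lambda)y+W_{be^{\theta\lambda},\theta}(y)$. As $P$ has weight one,
\[
\Pi(\lambda)=e^{2\pi iW'(\lambda)}g_P(be^{\theta\lambda},\theta).
\]
Since $W''(\lambda)=-be^{\theta\lambda}$, differentiating this expression in $\lambda$ replaces $g_P$ by $Yg_P$. As $W'(0)=0$, we obtain $\Pi^{(j)}(0)=Y^jg_P$, and hence
\[
(1+t)^{\varepsilon-1}\Pi'(\log(1+t))=(1+t)^{Y+\varepsilon-1}Yg_P=\sum_{n\ge0}t^np_n(Y)g_P
\]
as formal series. Finally we set $t=ah$ in \eqref{eq:JP2}. The remainder contributes to $h^{n+1}$ only through powers $t^j$ with $j<n$.
\end{proof}

\subsection{Separation of the growth laws}

The functions $p_n(Y)g_P$ are numerous enough to determine a measure in $(b,\theta)$. This is the only step that uses the exclusion of \eqref{eq:three}.

\begin{lemma}\label{lem:dense}
Let $\nu$ be a complex measure with compact support $K\subset Q$, contained in $\{\theta\le0\}$ or in $\{\theta\ge0\}$. Assume that $|\nu|$ gives no mass to the lines $|\theta|=\frac23,\frac34,\frac56$. Let $p$ be a nonconstant polynomial with only real roots. If $\int p(Y)g_P\,d\nu=0$ for all monomials $P$ of weight one, then $\nu=0$.
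\end{lemma}

\begin{proof}
\emph{Step 1: test functions.} Since $G_{-k}=\overline{G_k}$, the functions $g_P$ of weight zero span a unital algebra $\mathcal B$ that is closed under conjugation. By assumption,
\begin{equation}\label{eq:test}
\int p(Y)g\,d\nu=0
\end{equation}
for all $g\in G_1\mathcal B$. Taking second differences of $W$, we find
\[
E_k:=\frac{G_{k+1}G_{k-1}}{G_k^2}=\exp\big(\beta e^{2\pi ik\theta}\big),\qquad\beta=\frac{4b\sin^2\pi\theta}{\theta^2}>0,
\]
where $\beta=4\pi^2b$ at $\theta=0$. Each $E_k$ is the quotient of $G_{k+1}G_{k-1}G_{-k}^2\in\mathcal B$ by the positive function $|G_k|^4\in\mathcal B$. Put $E=(E_0,\dots,E_\ell)$ with $\ell\ge1$. By polynomial approximation in the $C^{\deg p}$ norm, \eqref{eq:test} holds for $g=G_1\varphi(E)$ whenever $\varphi$ is smooth on $\C^{\ell+1}\simeq\R^{2\ell+2}$.

The map $E$ is an immersion, since $E_1$ is a local diffeomorphism. Suppose that two distinct points $(b,\theta)$ and $(b',\theta')$ of $K$ have the same image. From $E_0$ and $|E_1|$ we get $\beta=\beta'$ and $\cos2\pi\theta=\cos2\pi\theta'$. The values of each $E_k$ at the two points are then conjugate as well as equal, so
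\begin{equation}\label{eq:double}
\theta\ne\theta',\qquad|\theta|+|\theta'|=1,\qquad\beta\sin(2\pi k\theta)\in\pi\Z\quad(1\le k\le\ell).
\end{equation}
We call such points of $K$ \emph{double points}.

\emph{Step 2: localisation.} We claim that \eqref{eq:test} holds for every $g\in C^\infty(Q)$ whose support contains no double point, for some $\ell$. Let $e\in E(K)$. If $e\notin E(K\cap\supp g)$, choose a neighbourhood $U_e$ of $e$ disjoint from this compact set, and put $\varphi_e=0$. Otherwise $e$ has exactly one preimage in $K$. As $E$ is an immersion, there is a smooth $\varphi_e$ with $g=G_1\varphi_e(E)$ on an open neighbourhood $O$ of that preimage, and we choose $U_e$ disjoint from $E(K\setminus O)$. In both cases $g=G_1\varphi_e(E)$ near every point of $K\cap E^{-1}(U_e)$. A partition of unity subordinate to the $U_e$ gives a smooth $\varphi$ with $g=G_1\varphi(E)$ near $K$, which proves the claim.

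Now let $\mathcal I\subset(-1,1)\setminus\{0\}$ be an open interval such that the strip $(0,\infty)\times\mathcal I$ contains no double point, for some $\ell$. Let $\psi$ be smooth and compactly supported in this strip. The equation $p(Y)g=\psi$ is a linear ordinary differential equation in $b$ whose leading coefficient does not vanish on the strip. Its solution with zero Cauchy data at $b=1$ is smooth, and it vanishes for $\theta$ outside a compact subset of $\mathcal I$. The claim gives $\int\psi\,d\nu=0$. Hence $\nu$ vanishes on the strip.

\emph{Step 3: the case $|\theta|>1/2$.} Let $\frac12<|\theta_0|<1$ with $|\theta_0|\notin\{\frac23,\frac34,\frac56\}$, so that $c=2\cos2\pi\theta_0$ is not an integer. For $\beta>0$, the numbers $n_k=\pi^{-1}\beta\sin(2\pi k\theta_0)$ cannot all be integers. Indeed, $n_1\ne0$, so $c=n_2/n_1$ would be rational, with reduced denominator $d>1$. The recurrence $n_{k+1}=cn_k-n_{k-1}$ shows that $n_{k+1}/n_1$ is a monic integer polynomial of degree $k$ in $c$. Its reduced denominator $d^k$ would divide $n_1$ for all $k$, which is impossible.

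Since $\beta$ ranges over a compact set on $K$, there are an $\ell$ and a neighbourhood of $\theta_0$ for which \eqref{eq:double} never holds. Step 2 applies there. The three remaining lines carry no mass, so $K\subset\{|\theta|\le\frac12\}$.

\emph{Step 4: the case $|\theta|\le1/2$.} By \eqref{eq:double} there are now no double points at all. Step 2 gives $K\subset\{\theta=0\}$, and it shows that \eqref{eq:test} holds for every smooth $g$. On the line $\theta=0$ we have $p(Y)g=p(-2\pi ib)g$, and $p(-2\pi ib)\ne0$ because the roots of $p$ are real. Thus $\nu=0$.
\end{proof}

\subsection{Uniqueness of the cohort}

We first combine the three lemmas.

\begin{proposition}\label{prop:core}
Fix $\sigma>0$ and let $\rho$ be an admissible signed measure. If $D_{k_1}\cdots D_{k_n}M_\rho=0$ for all nonzero integers $k_1,\dots,k_n$ with sum one, then $\rho=0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:words}, $\int JP\,d\rho=0$ for every monomial $P$ of weight one. Let $\nu_n$ be the image of the measure $a^ne^{2\pi ia}\rho$ under $\z\mapsto(b,\theta)$. Suppose that $\nu_j=0$ for all $j<n$, which is vacuous for $n=0$. Lemma \ref{lem:coef} gives $\int p_n(Y)g_P\,d\nu_n=0$ for all these monomials, and Lemma \ref{lem:dense} gives $\nu_n=0$.

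By induction, $e^{2\pi ia}\rho$ annihilates all polynomials in $(a,b,\theta)$. These separate the points of the compact set $\supp\rho$, so $\rho=0$ by the Stone-Weierstrass theorem.
\end{proof}

We are now able to prove the main result.

\begin{theorem}\label{th:main}
Fix $x_d>0$ and one of the selective functions $S(x)=1$, $S(x)=\sqrt x$. Let $\sigma_1,\sigma_2>0$, and let $\rho_1,\rho_2$ be compactly supported probability measures on $\cP$ that give no mass to the set \eqref{eq:three}. Assume one of the following:
\begin{itemize}
\item[$a)$] $\cM_{\sigma_1,\rho_1}(\kappa)=\cM_{\sigma_2,\rho_2}(\kappa)$ for all $\kappa$ in a bounded infinite subset of $(0,\infty)$;
\item[$b)$] $\cM_{\sigma_1,\rho_1}(\kappa)-\cM_{\sigma_2,\rho_2}(\kappa)=O(\kappa^n)$ as $\kappa\to0^+$, for every $n$.
\end{itemize}
Then $\sigma_1=\sigma_2$ and $\rho_1=\rho_2$.
\end{theorem}

\begin{proof}
If the set in $a)$ accumulates at a positive number, the two curves coincide by analyticity. Otherwise it accumulates at $0$, and the asymptotic expansion of their difference cannot have a first nonzero term. Thus $a)$ implies $b)$. By \eqref{eq:asym}, condition $b)$ means that
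\[
F^{(1)}(h)=F^{(2)}(h/\tau),\qquad\tau=\sigma_1^2/\sigma_2^2,
\]
where $F^{(j)}$ is the series $M_{\rho_j}$ computed with $\sigma_j$. We may assume that $\tau\ge1$.

Suppose that $\tau>1$. The Borel transform $\widehat F^{(1)}(\zeta)=\tau^{-1}\widehat F^{(2)}(\zeta/\tau)$ continues along all paths avoiding $\tau\Omega$. The paths defining an alien derivative can be moved slightly so as to avoid $\tau\Omega$ before their endpoint. Hence $D_kF^{(1)}=0$ whenever $k\notin\tau\Z$.

If $k_1+\dots+k_n=1$, at least one $k_j$ lies outside $\tau\Z$, because $1\notin\tau\Z$. The series $D_{k_1}\cdots D_{k_n}F^{(1)}=\int D_{k_1}\cdots D_{k_n}M\,d\rho_1$ does not depend on the order of the derivations. Applying $D_{k_j}$ first shows that it vanishes. Proposition \ref{prop:core} then gives $\rho_1=0$, a contradiction.

Therefore $\sigma_1=\sigma_2$ and $M_{\rho_1-\rho_2}=0$. A second application of Proposition \ref{prop:core} gives $\rho_1=\rho_2$.
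\end{proof}

\begin{remark}
We do not know whether the exclusion of the three exponents in \eqref{eq:three} is necessary. The restriction $\delta>-1$ is necessary for $S=1$. Indeed, for $\delta=-1$ the drift in \eqref{eq:FP} is affine, the equilibrium is an inverse Gamma density, and
\[
m^\infty=\frac{\kappa\mu x_L+2x_d}{\kappa\mu+2}.
\]
If $\mu$ is deterministic, the curve depends on the law of $x_L$ only through its mean.
\end{remark}

\subsection{Calibration from one measurement per patient}

Theorem \ref{th:main} supplies the identifiability needed in the standard consistency argument for least squares \cite{Jen}; see \cite{BF} for minimisation over probability measures. Fix a compact interval in $(0,\infty)$ and a compact subset of $\cP$ disjoint from \eqref{eq:three}. Let $\mathcal K$ be the set of cohorts with $\sigma$ in that interval and $\rho$ supported in that subset. With weak convergence for $\rho$, the set $\mathcal K$ is compact and metrisable.

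Consider independent patients drawn from $(\sigma_*,\rho_*)\in\mathcal K$. Independently of the parameters $\z_i$, the $i$th patient receives a penalisation $\kappa_i$ drawn from a law $\eta$ whose support is an infinite compact subset of $(0,\infty)$. We record only $\kappa_i$ and one size $X_i$, drawn from the corresponding equilibrium \eqref{eq:equil}.

\begin{corollary}
In this setting, let $(\sigma_n,\rho_n)$ minimise $\sum_{i\le n}(X_i-\cM_{\sigma,\rho}(\kappa_i))^2$ over $\mathcal K$. Almost surely, $\sigma_n\to\sigma_*$ and $\rho_n\to\rho_*$ weakly.
\end{corollary}

\begin{proof}
It is equivalent to minimise $n^{-1}\sum_{i\le n}\big(\cM_{\sigma,\rho}(\kappa_i)^2-2X_i\cM_{\sigma,\rho}(\kappa_i)\big)$. The function $\cM$ is continuous on $\mathcal K\times\supp\eta$ and $X_i$ is integrable. By the law of large numbers in $C(\mathcal K)$, this criterion converges uniformly, almost surely, to
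\[
\int(\cM_{\sigma,\rho}-\cM_{\sigma_*,\rho_*})^2d\eta-\int\cM_{\sigma_*,\rho_*}^2\,d\eta .
\]
By Theorem \ref{th:main} the limit has the unique minimiser $(\sigma_*,\rho_*)$, and we conclude by compactness.
\end{proof}

\section{Indistinguishable cohorts}\label{sect:neg}

We now show that Theorem \ref{th:main} depends on having infinitely many doses, on the fluctuations and on the form of the protocol. In each case we find a differential operator in $\z$ that annihilates all the observations, and we perturb $\rho$ along the range of its adjoint. This is a known obstruction for mixtures, see \cite{LBRH}. We find the operators by a dimension count of the kind used in \cite{Lip}.

For $\sigma=0$, we define $m^\infty$ as the equilibrium of the deterministic dynamics, that is, the unique solution of
\begin{equation}\label{eq:det}
\Phi(m^\infty,\z)=\frac1\kappa R(m^\infty),\qquad R(x)=\frac{S^2(x)(x-x_d)}{x}.
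\end{equation}
We call a probability measure on $\cP$, or on a plane of constant $\delta$, \emph{nondegenerate} if it dominates a positive multiple of the corresponding Lebesgue measure on some nonempty open set. The products of Beta and uniform laws used in \cite{Med} are of this type.

\begin{proposition}\label{prop:neg}
In each of the following cases there is a probability measure $\rho'\ne\rho$, with $\rho'\le2\rho$, that gives the same observations as $\rho$.
\begin{itemize}
\item[$i)$] We have $\sigma>0$, and $\rho$ is nondegenerate on $\cP$ or on the plane $\delta=0$. We observe the whole distribution $\int f^\infty(\z,\cdot)\,d\rho$ for finitely many therapies, each with its own $\kappa\in(0,\infty]$, $x_d>0$ and $S\in\{1,\sqrt x\}$.
\item[$ii)$] We have $\sigma=0$, and $\rho$ is compactly supported and nondegenerate on a plane with rational $\delta\in(-1,0)$. We observe the whole dose-response curve for one target and one $S\in\{1,\sqrt x\}$.
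\item[$iii)$] We have $\sigma>0$, and $\rho$ is compactly supported and nondegenerate on the plane $\delta=0$. We observe the whole dose-response curve for one target and $S^2(x)=x\log(x/x_d)/(x-x_d)$.
\end{itemize}
\end{proposition}

\begin{proof}
We work in the open set given by nondegeneracy. Suppose that, on some open subset, a nonzero operator $\mathcal L=\sum_{1\le|\alpha|\le n}c_\alpha(\z)\partial_\z^\alpha$ with smooth real coefficients annihilates all the observed functions of $\z$. Choose a test function $\chi$ there with $\psi=\mathcal L^*\chi\ne0$. Then $\psi$ integrates to zero against the constants and against the observed functions, so $\rho'=\rho+\tau\psi\,d\z$ has the required properties for small $\tau>0$.

To obtain $\mathcal L$, it suffices to reduce the annihilation property to a homogeneous linear system for the $c_\alpha(\z)$, with smooth coefficients and fewer equations than unknowns. Such a system has a smooth nonzero solution near any point where its rank is maximal.

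$i)$ Let there be $j$ therapies. For $\delta<0$, formula \eqref{eq:equil} shows that $\partial_\z^\alpha f^\infty/f^\infty$ is a polynomial in $\log x$ and $x^\delta$, of degree at most $|\alpha|$ in each, with coefficients smooth in $\z$. We thus have at most $j(n+1)^2$ equations for $\binom{n+3}3-1$ unknowns. On the plane $\delta=0$, the same quotient is a polynomial of degree at most $2|\alpha|$ in $\log x$, giving at most $j(2n+1)$ equations for $\binom{n+2}2-1$ unknowns. In both cases it is enough to take $n$ large.

$ii)$ Let $d$ be the denominator of $\delta$ and put $\xi=(m^\infty)^{1/d}$. We restrict to $x_L\ne x_d$, where $R(m^\infty)\ne0$. Since $\partial_x\Phi-R'/\kappa<0$, we can differentiate \eqref{eq:det} implicitly and then eliminate $1/\kappa=\Phi/R$. This gives $\partial_{z_i}\xi=A_i(\z,\xi)/B(\z,\xi)$, where $A_i$ and $B$ are polynomials in $\xi$ with smooth coefficients independent of $\kappa$, and $B\ne0$ at the equilibrium. By induction, $B^{2n}\partial_\z^\alpha m^\infty$ is such a polynomial, of degree $O(n)$, for all $|\alpha|\le n$. This leaves $O(n)$ equations for $\binom{n+2}2-1$ unknowns.

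$iii)$ In the notation \eqref{eq:L} with $\varepsilon=1$ and $s=2/(\sigma^2\kappa)$, the density of $y$ is proportional to $\exp(ay-(b+s)y^2/2)$. Hence
\[
m^\infty=x_d\exp\left(\frac{a+1/2}{b+s}\right),
\]
which is annihilated by $\partial_b+(a+\frac12)\partial_a^2$ for every $s$. Since $(a,b)$ are smooth coordinates on the plane $\delta=0$, this gives the required operator.
\end{proof}

In particular, for the classical exponents $\delta=-1/3$ and $\delta=-1/4$, the dose-response curve of either protocol determines a compactly supported law of $(\mu,x_L)$ for every $\sigma>0$, but not for $\sigma=0$.

\section*{Conclusions}

We have shown that the two quadratic-cost protocols of \cite{Med} damp the clinical uncertainties without erasing them from the mean response. For compactly supported cohorts with $-1<\delta\le0$, no mass at three exceptional exponents and a common positive intensity of fluctuations, one equilibrium dose-response curve determines that intensity and the joint law of the growth parameters. Within the model, neither untreated follow-up nor independence of the parameters is therefore needed for identifiability. This is a uniqueness result for exact data: we have obtained no stability estimate and no rate for the least-squares calibration, and we expect the inversion to be severely ill-conditioned. Quantitative bounds, patient-dependent fluctuations and the Boltzmann-type model before the quasi-invariant limit remain open.

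\begin{thebibliography}{99}

\bibitem{BF} H.~T. Banks, B.~G. Fitzpatrick. Estimation of growth rate distributions in size structured population models. \emph{Quart. Appl. Math.} 49:215--235, 1991.

\bibitem{BH} M.~V. Berry, C.~J. Howls. Hyperasymptotics for integrals with saddles. \emph{Proc. R. Soc. Lond. A} 434:657--675, 1991.

\bibitem{Boyd} W.~G.~C. Boyd. Gamma function asymptotics by an extension of the method of steepest descents. \emph{Proc. R. Soc. Lond. A} 447:609--630, 1994.

\bibitem{CFR} J.~A. Cuesta-Albertos, R. Fraiman, T. Ransford. A sharp form of the Cram\'er-Wold theorem. \emph{J. Theoret. Probab.} 20:201--209, 2007.

\bibitem{Ec} J. \'Ecalle. \emph{Les fonctions r\'esurgentes}, I--III. Publications Math\'ematiques d'Orsay, 1981--1985.

\bibitem{Fox} J.~T. Fox, K. Kim, S.~P. Ryan, P. Bajari. The random coefficients logit model is identified. \emph{J. Econometrics} 166:204--212, 2012.

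\bibitem{Jen} R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40:633--643, 1969.

\bibitem{LBRH} D. Le, N. Bariletto, A. Rinaldo, N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

\bibitem{Lip} L. Lipshitz. The diagonal of a D-finite power series is D-finite. \emph{J. Algebra} 113:373--378, 1988.

\bibitem{LDB} R. Lyons, V. Dukic, D.~M. Bortz. From individual trajectories to population densities: weak-form inference of heterogeneous growth laws. arXiv:2609.31955, 2026.

\bibitem{Med} A. Medaglia, G. Colelli, L. Farina, A. Bacila, P. Bini, E. Marchioni, S. Figini, A. Pichiecchio, M. Zanella. Uncertainty quantification and control of kinetic models of tumour growth under clinical uncertainties. arXiv:2110.05814, 2021.

\bibitem{NN} N.~N. Nguyen, X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

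\bibitem{PTZ} L. Preziosi, G. Toscani, M. Zanella. Control of tumor growth distributions through kinetic methods. \emph{J. Theoret. Biol.} 514:110579, 2021.

\bibitem{Sau1} D. Sauzin. Introduction to 1-summability and resurgence. arXiv:1405.0356. Published in C. Mitschi, D. Sauzin, \emph{Divergent Series, Summability and Resurgence I}, Lecture Notes in Math. 2153, Springer, 2016. Section numbers refer to the arXiv version.

\bibitem{Sau2} D. Sauzin. Nonlinear analysis with resurgent functions. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 48:667--702, 2015. Theorem numbers refer to arXiv:1212.4477.

\bibitem{Sau3} D. Sauzin. Variations on the resurgence of the Gamma function. arXiv:2112.15226, 2021.

\bibitem{Teicher} H. Teicher. Identifiability of mixtures. \emph{Ann. Math. Statist.} 32:244--248, 1961.

\bibitem{TZ} A. Tosin, M. Zanella. Uncertainty damping in kinetic traffic models by driver-assist controls. \emph{Math. Control Relat. Fields} 11:681--713, 2021.

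\bibitem{West} G.~B. West, J.~H. Brown, B.~J. Enquist. A general model for ontogenetic growth. \emph{Nature} 413:628--631, 2001.

\bibitem{Zeng} S. Zeng, S. Waldherr, C. Ebenbauer, F. Allg\"ower. Ensemble observability of linear systems. \emph{IEEE Trans. Automat. Control} 61:1452--1465, 2016.

\end{thebibliography}

\end{document}
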